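\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\qacc}{q_{\mathrm{acc}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof that Robot Games on the Integer Line are EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot game on $\Z$ is given by two finite sets of integers, written in binary. Two players take turns adding an element of their own set to a counter, and one of them tries to bring it to $0$. Arul and Reichert showed that deciding the winner is EXPTIME-complete. We give a short new proof of both bounds: the winning set is computed by a single loop, and hardness follows from a direct simulation of alternating Turing machines, in which the opponent needs only the moves $0$ and $1$.
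\end{abstract}

\section{Introduction}

In a robot game \cite{DR13}, an opponent and a reacher alternately add vectors to a position in $\Z^m$, each choosing from a fixed finite set. The reacher tries to arrive at the origin. There are no control states and no tests, so every move is available at all times.

For $m=1$, Arul and Reichert \cite{AR13} proved that the winning set can be computed in exponential time and that deciding the winner is EXPTIME-hard. We know of no other proof of this theorem. We reprove both parts, using as our only external result the equality of EXPTIME and alternating polynomial space \cite{CKS81}.

The difficulty in the upper bound is that the arena is infinite. The algorithm of \cite{AR13} first finds the greatest common divisor of the winning set. It then tests whether winning values of both signs exist, and if not, it uses a bound for the Frobenius problem to pass to a finite arena. We keep its starting point, that winning values can be added, and drop all three stages. Given one winning value $a>0$, the winning set is determined by one threshold for each residue class modulo $a$, and we lower these thresholds until they are stable. Such a table is known as an Ap\'ery set \cite{Ape46}, and Nijenhuis \cite{Nij79} computed it by shortest paths in what amounts to the one-player case. Our update rule, including the jump to $-\infty$, is a form of the value iteration of Brihaye, Geeraerts, Haddad and Monmege \cite{BGHM15} for min-cost reachability games. Closure under addition makes its analysis take a few lines.

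The difficulty in the lower bound is that a player cannot be forbidden a move. The reduction of \cite{AR13} goes from countdown games \cite{JLS08} through a restricted variant of them. Either player can deviate from the simulation, and each kind of deviation is analysed in the presence of carries. In our reduction the opponent only announces a bit, so he cannot deviate, and one short argument deals with every illegal move of the reacher. Carries play no part in this argument: we give it for vectors, and pack the vectors into an integer afterwards. Several of the ingredients are known. Recording a tape in the digits of a counter goes back to the hardness proof for countdown games \cite{JLS08}, and letting the opponent keep a wrong digit wrong is the method of \cite{AR13}. In their work on dimension two, Niskanen, Potapov and Reichert \cite{NPR16} force a reply by letting the opponent add $1$ to a lowest digit, and they duplicate states so that the reacher can avoid a digit that is being checked. Our check coordinate and our colours are versions of these two devices.

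The theorem is sensitive to changes in the model. With control states, one-counter reachability games with binary updates are EXPSPACE-complete \cite{Hun15,NPR20}, and robot games in dimension two are undecidable \cite{NPR16}.

\section{Definitions}

We write $\N=\{0,1,2,\dots\}$. All integers in the input are encoded in binary.

A \emph{robot game} in dimension one is a pair $(U,V)$ of finite nonempty subsets of $\Z$. In a \emph{round} starting at the counter value $x$, the \emph{opponent} picks $v\in V$, then the \emph{reacher} picks $u\in U$, and the round ends at $x+v+u$. The reacher wins a play if it starts at $0$ or if some round ends at $0$. A value is \emph{winning} if she has a strategy that wins every play starting there, and $\Win$ is the set of winning values. The decision problem is to tell, given $U$, $V$ and $x_0$, whether $x_0\in\Win$.

We put $M=\max\{|u+v| : u\in U,\ v\in V\}$, which is at most exponential in the size of the game. For $X\subseteq\Z$, the values from which the reacher can force the round to end in $X$ form the set
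\[
\Pre(X)=\{x\in\Z : \forall v\in V\ \exists u\in U,\ x+v+u\in X\}.
\]

We need two basic properties. The first is the usual description of an attractor, and the second is Proposition~1 of \cite{AR13}. We prove both.

\begin{proposition}\label{basic}
The set $\Win$ is the least set $X$ such that $0\in X$ and $\Pre(X)\subseteq X$. It is closed under addition.
\end{proposition}

\begin{proof}
Clearly $0\in\Win$ and $\Pre(\Win)\subseteq\Win$. Let $X$ be any set with these two properties. A value outside $X$ is outside $\Pre(X)$, so from there the opponent can force the round to end outside $X$. By doing so forever he avoids $0$. Hence $\Win\subseteq X$.

Now let $y\in\Win$. The set $\Win-y$ contains $0$, and $\Pre(\Win-y)=\Pre(\Win)-y\subseteq\Win-y$. By minimality $\Win\subseteq\Win-y$, that is, $\Win+y\subseteq\Win$.
\end{proof}

\section{The complexity of robot games in dimension one}

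We first express the operator $\Pre$ on finite tables. We then give the algorithm, and finally the matching lower bound.

\subsection{The attractor construction on thresholds}

If $\Pre(\{0\})\subseteq\{0\}$, then $\Win=\{0\}$ by Proposition~\ref{basic}. Otherwise, fix a nonzero $a\in\Pre(\{0\})$. This value is winning and has the form $-(u+v)$, so $|a|\le M$. Replacing $(U,V)$ by $(-U,-V)$ replaces $\Win$ by $-\Win$, so we may assume that $1\le a\le M$.

\begin{lemma}\label{rays}
If $x$ is winning, then $x+a\N\subseteq\Win$. If moreover $x<0$, then $x+a\Z\subseteq\Win$.
\end{lemma}

\begin{proof}
The first claim follows from closure under addition. For the same reason, the values $(1+ka)x$ with $k\in\N$ are winning. They are congruent to $x$ modulo $a$, and they tend to $-\infty$ if $x<0$. Applying the first claim to them gives the second.
\end{proof}

A \emph{table} is a function $f:\Z/a\Z\to\Z\cup\{-\infty,+\infty\}$ such that $f(r)$ lies in the class $r$ whenever it is finite. It describes the set
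\[
X_f=\{x\in\Z : x\ge f(x\bmod a)\}.
\]
For a table $f$, we define
\[
f'(r)=\max_{v\in V}\ \min_{u\in U}\ \bigl(f(r+v+u)-v-u\bigr).
\]

\begin{proposition}\label{pre}
The function $f'$ is a table, and $\Pre(X_f)=X_{f'}$.
\end{proposition}

\begin{proof}
Each term $f(r+v+u)-v-u$ is infinite or lies in the class $r$, so $f'$ is a table. For $x$ in the class $r$, we have $x+v+u\in X_f$ exactly when $x$ is at least this term. The quantifier $\exists u$ thus becomes a minimum, and $\forall v$ a maximum.
\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg} starts from the set $a\N$ and enlarges it one residue class at a time. Once it has returned $X_f$, we decide whether $x_0$ is winning with one division and one comparison.

\begin{algorithm}[ht]
\caption{Computing the winning set.}\label{alg}
\KwData{A robot game $(U,V)$.}
\KwResult{A description of $\Win$.}
\lIf{$\Pre(\{0\})\subseteq\{0\}$}{\Return $\{0\}$}
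pick a nonzero $a\in\Pre(\{0\})$\;
\tcc{If $a<0$, use $-a$ and $(-U,-V)$, and negate the result.}
$f(0)\gets0$, and $f(r)\gets+\infty$ for all classes $r\ne0$\;
\While{some class $r$ satisfies $f'(r)<f(r)$}{
  \leIf{$f'(r)\ge0$}{$f(r)\gets f'(r)$}{$f(r)\gets-\infty$}
}
\Return $X_f$, described by $f$\;
\end{algorithm}

\begin{theorem}\label{upper}
Algorithm~\ref{alg} computes $\Win$ in time polynomial in $M$ and in the size of $(U,V)$. In particular, the winning set of a robot game on $\Z$ is computable in exponential time, and the decision problem is in EXPTIME.
\end{theorem}

\begin{proof}[Proof of termination and complexity]
The set $\Pre(\{0\})=\bigcap_{v\in V}(-v-U)$ is computed in polynomial time. In the loop, each iteration strictly lowers one entry of $f$, and finite entries are never negative.

Let $k$ be the current number of entries different from $+\infty$. We claim that these entries are all at most $(k-1)M$. This holds initially, and lowering one of them preserves it. When an entry leaves $+\infty$, its new value is at most $f(r+v+u)-v-u$ for some entry $f(r+v+u)\ne+\infty$. It is therefore at most $kM$, while $k$ grows by one. This proves the claim.

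Finite entries thus lie between $0$ and $aM-1$, an interval with $M$ elements in each class. So each entry changes at most $M+1$ times, and there are at most $a(M+1)$ iterations. Each takes $O(a|U||V|)$ arithmetic operations, and $a\le M$.
\end{proof}

\begin{proof}[Proof of correctness]
The inclusion $X_f\subseteq\Win$ holds initially, since $X_f=a\N$. Suppose that it holds before an iteration. Then $X_{f'}=\Pre(X_f)\subseteq\Win$. The iteration adds only elements of $X_{f'}$, unless $f'(r)$ is finite and negative. In that case $f'(r)$ is itself a negative winning value in the class $r$, so the whole class is winning by Lemma~\ref{rays}. The inclusion is therefore preserved.

When the loop stops we have $f'\ge f$, so $\Pre(X_f)\subseteq X_f$. Since $0\in X_f$, Proposition~\ref{basic} gives $\Win\subseteq X_f$.
\end{proof}

As an illustration, take $U=\{-4,0,1\}$ and $V=\{-3,1\}$, the mirror image of the running example of \cite{AR13}. Here $\Pre(\{0\})=\{3\}$, so $a=3$. Treating the class $2$ and then the class $1$, the table $(f(0),f(1),f(2))$ goes from $(0,+\infty,+\infty)$ to $(0,+\infty,2)$ and then to $(0,4,2)$, where it is stable. Hence $\Win=\N\setminus\{1\}$.

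\subsection{The lower complexity bound}

\begin{theorem}\label{lower}
Deciding whether a given counter value is winning in a given robot game $(U,V)$ on $\Z$ is EXPTIME-hard under polynomial-time many-one reductions, even when $V=\{0,1\}$.
\end{theorem}

We simulate an alternating machine by a game on vectors, and then write these vectors as integers.

\paragraph{The machine.}
By the theorem of Chandra, Kozen and Stockmeyer \cite{CKS81}, every language in EXPTIME is accepted by an alternating Turing machine working in polynomial space. Fix such a machine, with states $Q$ and a single tape over the alphabet $\Gamma$. On input $w$ it stays within the cells $1,\dots,n$, where $n$ is a polynomial in $|w|$. We make the usual normalisations. Every transition moves the head left or right. There is a single accepting state $\qacc$, and the machine rejects by having no transition in an existential state. A universal state has exactly two transitions on each symbol, possibly equal, numbered $0$ and $1$.

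Let $\Sigma=\Gamma\cup(Q\times\Gamma)$. A \emph{configuration} is a word $C=C(1)\cdots C(n)$ over $\Sigma$ with exactly one letter in $Q\times\Gamma$, which marks the head. A transition that reads $\gamma$ in state $q$, writes $\gamma'$ and enters $q'$ is described by the \emph{rules}
\[
(q,\gamma)\,\eta\to\gamma'\,(q',\eta)
\qquad\text{or}\qquad
\eta\,(q,\gamma)\to(q',\eta)\,\gamma'
\qquad(\eta\in\Gamma),
\]
according to whether it moves right or left. Since the head moves, \emph{a rule changes both of its letters}.

For $i\in\{0,1\}$, let $R_i$ consist of the rules of all existential transitions and of the universal transitions numbered $i$. We call $C'$ an \emph{$i$-successor} of $C$ if it results from applying a rule of $R_i$ to two adjacent cells of $C$. Let $A_0$ be the set of configurations with state $\qacc$, and let
\[
A_{k+1}=A_k\cup\{C : \text{for both } i\in\{0,1\},\ C \text{ has an $i$-successor in } A_k\}.
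\]
This sequence stabilises within $|\Sigma|^n$ steps at a set $\Acc$. By the definition of alternation, the machine accepts $w$ exactly when its initial configuration $C_w$ belongs to $\Acc$.

\paragraph{The vector game.}
A \emph{token} is a triple $(p,\alpha,c)$ consisting of a cell $p$, a letter $\alpha\in\Sigma$ and a \emph{colour} $c\in\{0,1\}$. We play in $\Z^m$, where $m=2n|\Sigma|+1$. Coordinate number $0$ is the \emph{check coordinate}, with unit vector $e$. The coordinates $1,\dots,m-1$ are assigned to the tokens, with unit vectors $[p,\alpha,c]$. The initial vector is $y_0=\sum_{p=1}^n[p,C_w(p),0]$.

In each round the opponent \emph{plays} a bit $i$, which means that he adds $ie$. The reacher then adds any one of her moves. For $j\in\{0,1\}$, her \emph{moves of colour $j$} are the vectors $\delta-je$, where $\delta$ is one of the following.
\begin{itemize}
\item \textsc{Rewrite}: $[p,\alpha',j]+[p+1,\beta',j]-[p,\alpha,c]-[p+1,\beta,c']$, for a rule $\alpha\beta\to\alpha'\beta'$ of $R_j$, a cell $p<n$ and any colours $c,c'$.
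\item \textsc{Erase}: $-[p,\alpha,c]$, for any token with $\alpha\in\Gamma\cup(\{\qacc\}\times\Gamma)$.
\item \textsc{Wait}: the zero vector.
\end{itemize}
The four tokens in a \textsc{Rewrite} are distinct, because a rule changes both letters. A round changes every coordinate by at most $1$, and it adds $i-j$ to the check coordinate. We let plays go on forever, even after a visit to the zero vector.

The reacher is meant to answer $i$ with colour $i$, and to subtract only tokens that are present. Call a vector \emph{spoiled} if its check coordinate is nonzero or one of its token coordinates is negative.

\begin{lemma}\label{spoiled}
From a spoiled vector, the opponent can force the round to end in a spoiled vector.
\end{lemma}

\begin{proof}
If the check coordinate is positive he plays $1$, and if it is negative he plays $0$. In both cases it keeps its sign. If it is zero, then the coordinate of some token, of colour $c$ say, is negative, and he plays $1-c$. A reply of colour $c$ makes the check coordinate nonzero. A reply of colour $1-c$ adds no token of colour $c$, so the negative coordinate stays negative.
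\end{proof}

\begin{proposition}\label{simulation}
Let $T=|\Sigma|^n+n$. If the machine accepts $w$, then the reacher can force round $T$ to end at the zero vector. Otherwise, the opponent can ensure that no round ends there.
\end{proposition}

\begin{proof}
Say that a vector \emph{represents} a configuration $C$ if it equals $\sum_{p\in I}[p,C(p),c_p]$ for some colours $c_p$ and some set $I$ of cells that contains the position of the head.

Suppose that $C_w\in\Acc$. The reacher always answers $i$ with colour $i$. As long as the vector represents a configuration in $A_{k+1}\setminus A_k$ for some $k$, with $I=\{1,\dots,n\}$, she rewrites it into an $i$-successor in $A_k$. Within $|\Sigma|^n$ rounds the state is $\qacc$. She then erases the $n$ tokens, and waits until the end of round $T$.

Suppose that $C_w\notin\Acc$. The opponent maintains the following invariant, which holds for $y_0$ and excludes the zero vector: \emph{the vector is spoiled or represents a configuration outside $\Acc$}. Lemma~\ref{spoiled} deals with spoiled vectors. If the vector represents $C\notin\Acc$, he plays a bit $i$ such that $C$ has no $i$-successor in $\Acc$. Assume that the round ends in a vector that is not spoiled. Then the reply had colour $i$, and each token that it subtracted was present, since no move adds a token that it subtracts. If the reply was a \textsc{Rewrite}, its rule therefore applies to $C$, and the new vector represents an $i$-successor of $C$. If it was an \textsc{Erase} or a \textsc{Wait}, the new vector still represents $C$: the state of $C$ is not $\qacc$, so the token of the head cannot be erased. In each case the invariant holds.
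\end{proof}

\paragraph{The integer game.}
Let $B=T+3$, and for $y\in\Z^m$ put $\langle y\rangle=\sum_{\ell=0}^{m-1}y(\ell)B^\ell$. If all entries of $y$ are less than $B$ in absolute value, then
\begin{equation}\label{digits}
|\langle y\rangle|<B^m,\qquad\text{and}\qquad \langle y\rangle=0 \text{ only if } y=0.
\end{equation}
Indeed, $|\langle y\rangle|\le(B-1)(1+B+\dots+B^{m-1})$, and if $\langle y\rangle=0$, then the first nonzero entry of $y$ would be a multiple of $B$. We use the digit of weight $B^m$ as a clock, and define
\begin{gather*}
V=\{0,\langle e\rangle\}=\{0,1\},\qquad x_0=\langle y_0\rangle+TB^m,\\
U=\{\langle u\rangle-B^m : u \text{ is a move of the reacher in the vector game}\}.
\end{gather*}

\begin{proof}[Proof of Theorem~\ref{lower}]
The instance $(U,V,x_0)$ consists of $O(n)$ integers of $O(n^2)$ bits, and is computable from $w$ in polynomial time. Two distinct moves of a player differ by at most $2$ in each entry, so by \eqref{digits} they give distinct integers. If we let plays of the integer game go on forever too, the plays of the two games thus correspond move by move. When the vector after $t$ rounds is $y_t$, the counter value is
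\[
x_t=\langle y_t\rangle+(T-t)B^m.
\]
For $t\le T+1$, the entries of $y_t$ have absolute value at most $t+1<B$. For such $t$, \eqref{digits} shows that $x_t=0$ exactly when $t=T$ and $y_T=0$. It also shows that $x_{T+1}<0$. Later values are negative as well, because every round lowers the counter: it adds $\langle z\rangle-B^m$ for a vector $z$ with entries in $\{-1,0,1\}$.

So the reacher wins a play from $x_0$ if and only if $y_T=0$. By Proposition~\ref{simulation}, $x_0$ is winning if and only if the machine accepts $w$.
\end{proof}

\section{Conclusion and perspectives}

Theorems~\ref{upper} and~\ref{lower} together show that robot games on the integer line are EXPTIME-complete. The problem is NP-complete for $V=\{0\}$ \cite{AR13}, and our reduction shows that one more opponent move is enough for the full complexity. When both players have only two moves, the problem can be solved in polynomial time in any dimension \cite{HNP15}. Our reduction gives the reacher a number of moves that grows with the input, and it is natural to ask what the complexity is when this number is a larger constant.

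\end{document}
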